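# On Denoisers as Proximal Maps under Arbitrary Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-and-play (PnP) algorithm acquires a variational meaning when its denoiser is a proximal map. Gavaskar, Athalye and Chaudhury proved that a linear denoiser is the proximal map of a convex quadratic regularizer, for some weighted Euclidean distance, exactly when it is diagonalizable with eigenvalues in $[0,1]$. We replace both the squared distance and the regularizer by arbitrary lower semicontinuous functions, and we allow nonlinear denoisers. For linear denoisers we obtain a complete classification, in which the same spectral condition characterizes the case where both functions are bounded below. For nonlinear denoisers we prove that the Jacobian must have real eigenvalues wherever the denoiser is smooth. It follows that nonlocal means is not a proximal map for any such pair of functions. For smooth denoisers whose real Jacobian eigenvalues lie in $(0,1)$, we give a necessary and sufficient condition and show that both functions can be chosen convex.

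**Index Terms:** plug-and-play regularization, proximal map, MAP estimation, infimal convolution, nonlocal means.

## I. Introduction

Images are commonly recovered from degraded measurements by minimizing $f+g$, where $f$ measures agreement with the data and $g$ encodes a prior. Denoising is the basic case. If the noise is additive with density proportional to $\exp(-c)$, and the prior is proportional to $\exp(-\Phi)$, then the maximum a posteriori (MAP) estimate from $y\in\mathbb R^n$ is

$$D(y)=\operatorname*{argmin}_{x\in\mathbb R^n}\ c(y-x)+\Phi(x).\tag{1}$$

White Gaussian noise gives the usual proximal map of $\Phi$.

### A. Plug-and-Play Regularization

PnP methods [2] run a proximal algorithm with an existing denoiser in place of the proximal map. To identify what such a method minimizes, one reads (1) backwards: $D$ is given, and $c$ and $\Phi$ are unknown.

Gavaskar, Athalye and Chaudhury [1] showed that the freedom to choose $c$ matters. Nonsymmetric kernel denoisers with frozen weights are not ordinary proximal maps. They do satisfy (1) with $c(u)=\frac12u^\top Hu$ for a suitable positive definite $H$, and are then called *scaled* proximal maps.

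### B. Motivation

The characterization in [1] takes $D$ linear, $c$ quadratic, and $\Phi$ convex and quadratic on a subspace. Two questions remain.

1. Which linear denoisers satisfy (1) when these restrictions on $c$ and $\Phi$ are removed?
2. What replaces the characterization for nonlinear denoisers, such as nonlocal means (NLM) with unfrozen weights?

If $c$ and $\Phi$ are twice continuously differentiable and the minimum is nondegenerate, the Jacobian of $D$ is $(\nabla^2c+\nabla^2\Phi)^{-1}\nabla^2c$, which has real eigenvalues. This calculation does not settle either question. The unknown functions may be nonsmooth, nonconvex, or infinite outside a thin set, and a unique minimum may be degenerate.

### C. Contributions

Throughout, $c$ and $\Phi$ are only assumed to be closed and proper, unless more is stated.

1. Theorem IV.5 shows that the Jacobian of a smooth denoiser of the form (1) has real eigenvalues. On a dense open set, all eigenvalues other than $0$ and $1$ are semisimple. This excludes NLM (Corollary IV.8).
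2. Theorem IV.6 classifies the linear denoisers of the form (1). In particular, the equivalence in [1] holds with all its structural assumptions on $c$ and $\Phi$ replaced by lower bounds.
3. Theorem IV.7 gives an equivalence for smooth denoisers whose real Jacobian eigenvalues lie in $(0,1)$. The Hessian of a strictly convex function takes the place of $H$. When that function is strongly convex, Theorem V.1 provides a linearly convergent PnP iteration.

### D. Organization

Section II covers tools and earlier work, and Section III describes the denoisers of interest. The main results are in Section IV. Section V gives the algorithm, Section VI gives examples, and Section VII concludes. Three proofs appear in the Appendix.

### E. Notation

A function $\mathbb R^n\to(-\infty,\infty]$ is *closed* if it is lower semicontinuous, and *proper* if it is finite somewhere. *Smooth* means $C^\infty$. We write $J(y)$ for the Jacobian of $D$, and $R(y)=y-D(y)$ for the residual. The *index* of an eigenvalue is the size of its largest Jordan block. The indicator function of a set $C$ is $i_C$, and $h^*$ is the convex conjugate of $h$.

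## II. Background

### A. Analytic Preliminaries

We use the following standard facts. For (P2) and (P3), see [22].

**(P1)** A real-valued lower semicontinuous function on an open set is locally bounded below. By Baire's theorem, its continuity points form a dense $G_\delta$ set.

**(P2)** Let $S_t(y)$ be smooth in $(t,y)$ with $S_0(y)=y$, and let $w$ be a distribution. Locally and for small $t$, the distribution $w\circ S_t$ is defined and smooth in $t$, with derivative $(\nabla w\circ S_t)\cdot\partial_tS_t$. For locally integrable $w$, it is the ordinary composition.

**(P3)** For a symmetric matrix $G$ of distributions, write $G\succeq0$ if $p^\top Gp\ge0$ for every constant vector $p$. In that case $G=M\mu$, where $\mu$ is a nonnegative Radon measure and $M$ is positive semidefinite $\mu$-a.e. A distribution on a convex open set is represented by a convex function if and only if its Hessian is $\succeq0$.

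**(P4)** Let $h$ be finite and convex near $y$, and let $Z$ be a null set. Then $\partial h(y)$ is the convex hull of the limits of $\nabla h(y_k)$, where $y_k\to y$ through differentiability points outside $Z$ [23, Th. 2.5.1].

**(P5)** Let $e:\mathbb R^n\to\mathbb R$ be strictly convex. Then the range $P$ of $\partial e$ is open and convex, and $e^*$ is $C^1$ on $P$. For $p\in P$, we have $p\in\partial e(y)$ if and only if $y=\nabla e^*(p)$ [24, Secs. 23–26].

### B. Prior Work on Proximal Denoisers

Moreau [3] characterized the proximal maps of convex functions in a given Hilbert space. His theorem was applied to symmetric linear denoisers in [4], [5]. Nonsymmetric linear denoisers were treated in [1], [6]. Later results on strong convexity and linear convergence [7], [8] keep the quadratic cost.

The closest general result is due to Gribonval and Nikolova [9]. They allow nonlinear maps and nonconvex regularizers, for a prescribed quadratic or Bregman-type fidelity. In particular, a $C^1$ proximal map in a Hilbert space has a self-adjoint positive semidefinite Jacobian [9, Cor. 2]. Applications to Bayesian estimators appear in [10]. Reehorst and Schniter [11] observed that practical denoisers have nonsymmetric Jacobians. As [1] shows, this alone does not exclude a representation with another cost.

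Maps of the form (1), with $c$ given, are studied as *anisotropic proximal maps* in [12], [13]. Optimal transport maps for sufficiently regular strictly convex costs have diagonalizable differentials with nonnegative eigenvalues [14, Th. 6.2.7]. We know of no earlier characterization in which $c$ and $\Phi$ both range over all closed proper functions.

Two ideas below come from other fields.

- Symmetry of $(\nabla^2e)J$ is the entropy condition for systems of conservation laws [15]. For smooth convex functions, its relation to minimization principles and eigenvalue bounds is known from relaxation theory [16]–[18]. In particular, the sufficiency part of Theorem IV.7 is a nonsmooth version of the constructions of Bouchut and Serre.
- The null directions of a Hessian of constant rank integrate to affine leaves [19]. Lemma IV.4 adapts this argument to distributions.

### C. The Characterization of Scaled Proximal Maps

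**Theorem II.1 ([1]).** *A matrix $W$ satisfies (1) with*

$$c(u)=\tfrac12u^\top Hu,\qquad \Phi(x)=i_{\operatorname{range}W}(x)+\tfrac12x^\top Qx\tag{2}$$

*for some symmetric $H\succ0$ and $Q\succeq0$ if and only if $W$ is diagonalizable with eigenvalues in $[0,1]$.*

## III. Nonlinear Denoisers in PnP Algorithms

Practical denoisers are usually smooth on large open sets. A ReLU network, for example, is affine on the interior of each of its linear regions. Our necessary conditions are local, so they apply to each such region.

NLM [25] is smooth everywhere. Index the pixels by a rectangle in $\mathbb Z^2$. Let $\mathcal S=\{-r,\dots,r\}^2$, and let $P_iy=(y_{i+s})_{s\in\mathcal S}$ be the patch at $i$, with any linear padding rule at the boundary. Then

$$D_i(y)=\frac{\sum_jK_{ij}(y)\,y_j}{\sum_jK_{ij}(y)},\qquad K_{ij}(y)=\eta(i-j)\exp\Big(-\frac{\|P_iy-P_jy\|^2}{2h^2}\Big).\tag{3}$$

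Here $h>0$ is the bandwidth and $\eta\ge0$ is the search window. We assume $\eta(0)=1$ and $\eta(\delta)=\eta(-\delta)>0$, where $\delta=(1,0)$. Box, hat and global windows all qualify.

If the weights are frozen and $K$ is positive semidefinite, (3) is a scaled proximal map [1]. We consider (3) with its dependence on $y$ intact.

## IV. Which Denoisers are Generalized Proximal Maps?

### A. Generalized Proximal Maps

**Definition IV.1.** Let $\Omega\subseteq\mathbb R^n$ be open, and let $c,\Phi$ be closed and proper. A map $D:\Omega\to\mathbb R^n$ is the *$c$-proximal map of $\Phi$* on $\Omega$ if $D(y)$ is the unique minimizer in (1) for every $y\in\Omega$. It is a *generalized proximal map* if such a pair exists. By default, $\Omega=\mathbb R^n$.

Without uniqueness, $c=\Phi=0$ would represent every map. Exchanging $c$ and $\Phi$ exchanges $D$ and $R$, a symmetry we use often.

In Sections IV-A to IV-C, $D$ is smooth and is the $c$-proximal map of $\Phi$ on $\Omega$. Put

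$$a=\Phi\circ D,\qquad b=c\circ R,\qquad e=a+b,\qquad T(u,v)=D(u)+R(v).$$

The *envelope* $e(y)$ is the minimum value in (1). It is finite, since otherwise every point would be a minimizer. Thus $a$ and $b$ are finite and lower semicontinuous. By (P1), every nonempty open subset of $\Omega$ contains a ball on which both are bounded.

When $T(u,v)\in\Omega$, testing (1) at $y=T(u,v)$ with $x=D(u)$ gives

$$F(u,v):=a(u)+b(v)-e(T(u,v))\ge0.\tag{4}$$

We have $F(y,y)=0$. Uniqueness gives

$$F(u,v)=0\ \Longrightarrow\ D(T(u,v))=D(u).\tag{5}$$

### B. The Hessian of the Envelope

Let $U\subseteq\Omega$ be an open set on which $a$ and $b$ are locally bounded. Let $E=\nabla^2e$ be the distributional Hessian on $U$.

**Lemma IV.2.** *The following hold on $U$.*

1. *$\nabla a=J^\top\nabla e$ and $EJ=J^\top E$.*
2. *$EJ(I-J)\succeq0$.*
3. *If $c$ is convex, then $E(I-J)\succeq0$.*

*Proof.* Fix $p\in\mathbb R^n$. By (P2), the function

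$$F(y+tp,y)=a(y+tp)+b(y)-e\big(y+D(y+tp)-D(y)\big)$$

is locally a smooth curve of distributions in $y$. It is nonnegative and vanishes at $t=0$. Its first derivative there is therefore zero, and its second derivative is nonnegative.

The first condition reads $p\cdot\nabla a=(Jp)\cdot\nabla e$. Hence $\nabla a=J^\top\nabla e$, and

$$\nabla^2a=EJ+\sum_k(\partial_ke)\nabla^2D_k.\tag{6}$$

This shows that $EJ$ is symmetric. The second condition reads

$$p^\top(\nabla^2a)p-(Jp)^\top E(Jp)-\sum_k(\partial_ke)\,p^\top(\nabla^2D_k)p\ge0.$$

By (6) and $J^\top EJ=EJ^2$, this is assertion 2.

For assertion 3, let $z_t=\frac12\big(R(y+tp)+R(y-tp)\big)$. Convexity of $c$ gives

$$e(D(y)+z_t)\le a(y)+c(z_t)\le a(y)+\tfrac12\big(b(y+tp)+b(y-tp)\big),$$

with equality at $t=0$. The second derivative of the difference of the outer terms yields

$$p^\top(\nabla^2b)p-\sum_k(\partial_ke)\,p^\top(\nabla^2R_k)p\ge0.$$

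By (6) with $b,R$ in place of $a,D$, the left side is $p^\top E(I-J)p$. ∎

The next lemma holds for any smooth matrix field $J$.

**Lemma IV.3.** *Suppose $G\succeq0$ and $GJ$ is symmetric. Let $q_y$ be real rational functions such that $Q(y)=q_y(J(y))$ is defined and smooth. If each $q_y$ is nonnegative at the real eigenvalues of $J(y)$, then $GQ\succeq0$. If each $q_y$ vanishes at those eigenvalues, then $GQ=0$.*

*Proof.* Write $G=M\mu$ as in (P3). At $\mu$-almost every point, $MJ=J^\top M$. So $J$ preserves $\ker M$ and induces an operator on $\mathbb R^n/\ker M$ that is self-adjoint for the inner product given by $M$. This operator has an orthonormal eigenbasis, and its eigenvalues are real eigenvalues of $J$. Evaluating the bilinear form $MQ$ in this basis proves both claims. ∎

These statements carry no information in directions annihilated by $E$. The key step is to control those directions through uniqueness of the minimizer.

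**Lemma IV.4.** *If $X$ is a smooth vector field on $U$ with $EX=0$, then $J(I-J)X=0$ on $U$.*

*Proof.* Let $N(y)$ be the space of values $Y(y)$ of smooth fields satisfying $EY=0$ near $y$. In any nonempty open subset of $U$, choose a point where $\dim N$ is largest. Fields giving a basis at that point remain a basis of $N$ on a small ball $B$ around it. On $B$, therefore, $N$ is a smooth subbundle, and $E$ annihilates all its smooth local sections. By continuity, it suffices to prove the lemma on such balls.

*Step 1: invariance.* Let $Y,Z$ be sections of $N$. Since $EJY=J^\top EY=0$, we have $JN\subseteq N$.

Differentiate $Y^\top EZ=0$ in the $l$th coordinate. The terms containing derivatives of $Y$ or $Z$ vanish, leaving

$$\sum_{i,j}(\partial_i\partial_j\partial_le)\,Y_iZ_j=0.$$

Differentiating $EY=0$ along $Z$ now gives $E\,\partial_ZY=0$. Hence $\partial_ZY$ is a section of $N$.

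*Step 2: affine leaves.* By Step 1, $N$ is closed under Lie brackets, so Frobenius' theorem provides integral leaves. Along a curve in a leaf, the derivative of a frame of $N$ lies in the span of that frame. Thus $N$ is constant along each leaf, and the leaf through $y$ is relatively open in $y+N(y)$.

It follows that the points $z$ of the convex set $(y+N(y))\cap B$ with $N(z)=N(y)$ form a relatively open subset. This subset is also relatively closed, by continuity. Therefore

$$N(z)=N(y)\qquad\text{for all }z\in(y+N(y))\cap B.\tag{7}$$

*Step 3: uniqueness.* Work on a ball compactly contained in $B$, with $t$ small. Define the diffeomorphisms

$$\theta_t(y)=y+tX(y),\qquad S_t(y)=T(\theta_t(y),y).$$

By (P2) and Lemma IV.2(1), for any smooth field $X$,

$$\frac{d}{dt}F(\theta_t(y),y)=\big(\nabla e\circ\theta_t-\nabla e\circ S_t\big)\cdot(J\circ\theta_t)X.\tag{8}$$

Our field is a section of $N$. By (7) and Step 1, the velocities $\partial_t\theta_t=X(y)$ and $\partial_tS_t=J(\theta_t(y))X(y)$ lie in $N(y)$. Both curves therefore stay in $y+N(y)$.

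By (7), the field $Y_t=(\partial_tS_t)\circ S_t^{-1}$ is then a section of $N$, so

$$\frac d{dt}(\nabla e\circ S_t)=(EY_t)\circ S_t=0.$$

The same argument applies to $\theta_t$. Hence $\nabla e\circ\theta_t=\nabla e=\nabla e\circ S_t$, and (8) vanishes.

Consequently, for each small $t$, we have $F(\theta_t(y),y)=0$ for almost every $y$. By (5) and continuity, $D\circ S_t=D\circ\theta_t$. Differentiating at $t=0$ gives $J^2X=JX$. ∎

### C. The Spectrum of the Jacobian

**Theorem IV.5.** *Let $D$ be smooth on an open set $\Omega$, and let it be the $c$-proximal map of $\Phi$ there, with $c,\Phi$ closed and proper.*

1. *All eigenvalues of $J(y)$ are real, for every $y\in\Omega$.*
2. *On a dense open subset of $\Omega$, every eigenvalue other than $0$ and $1$ has index one.*
3. *If $c$ is convex, all eigenvalues are at least $0$. If $\Phi$ is convex, all are at most $1$.*

*Proof.* Let $O$ be the set of points near which $a,b$ are bounded and the number of distinct complex eigenvalues of $J$ is constant. That number is bounded and lower semicontinuous, so $O$ is open and dense.

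On a small ball in $O$, the distinct eigenvalues $\lambda_j$ stay in disjoint small discs, one in each. Their spectral projections $\Pi_j$ are smooth, and so are $\lambda_j=\operatorname{tr}(J\Pi_j)/\operatorname{tr}\Pi_j$. By conjugation symmetry, each $\lambda_j$ is real either throughout the ball or nowhere in it. Hence

$$q_y(t)=\prod_{\lambda_j\text{ real}}\big(t-\lambda_j(y)\big)$$

has smooth coefficients.

By Lemma IV.2, $G=EJ(I-J)$ satisfies the hypotheses of Lemma IV.3. Thus

$$EJ(I-J)\,q_y(J)=0.\tag{9}$$

Applying Lemma IV.4 to the columns of $J(I-J)q_y(J)$ gives

$$J^2(I-J)^2q_y(J)=0.$$

This annihilating polynomial has only real roots, and those other than $0$ and $1$ are simple. That proves assertion 2, and assertion 1 on $O$. Continuity of the spectrum extends assertion 1 to $\Omega$.

Now let $c$ be convex, and suppose $J$ has a negative eigenvalue somewhere. Then on some ball in $O$ there are a smooth eigenvalue $\lambda<0$ and a smooth nonvanishing eigenvector field $X$. By Lemma IV.2 and (P3),

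$$0\le X^\top GX=\lambda\,X^\top E(I-J)X\le0.$$

Since $G\succeq0$, we obtain $GX=0$, that is, $\lambda(1-\lambda)EX=0$. So $EX=0$, and Lemma IV.4 gives $\lambda(1-\lambda)X=0$, a contradiction. The claim for $\Phi$ follows by symmetry. ∎

The exceptions at $0$ and $1$ are unavoidable, even when both functions are convex. See Example VI.2.

### D. Linear Denoisers as Generalized Proximal Maps

**Theorem IV.6.** *A matrix $W\in\mathbb R^{n\times n}$ is a generalized proximal map if and only if its eigenvalues are real, those other than $0$ and $1$ have index one, and $0$ and $1$ have index at most two.*

*Moreover, the following are equivalent.*

1. *$W$ is the $c$-proximal map of $\Phi$ for some closed proper $c,\Phi$ that are bounded below.*
2. *$W$ is the $c$-proximal map of $\Phi$ for a pair of the form (2).*
3. *$W$ is diagonalizable with eigenvalues in $[0,1]$.*

*Proof.* *Sufficiency in the first statement.* Representations are preserved by changes of basis and by direct sums, so it is enough to treat Jordan blocks. For a real scalar $\lambda$, use

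$$\lambda(y-x)^2+(1-\lambda)x^2=(x-\lambda y)^2+\lambda(1-\lambda)y^2.$$

The block $y\mapsto(y_2,0)$ is represented by $c(u)=u_1u_2$ and $\Phi(x)=\frac12x_1^2+i_{\{x_2=0\}}(x)$. Exchanging these two functions gives a block of size two at the eigenvalue $1$.

*Necessity in the first statement.* By Theorem IV.5 and symmetry, it remains to bound the index of $0$. Let $V_0$ be its generalized eigenspace. The polynomial $q$ in (9) has a simple root at $0$, so (9) gives $EW^2v=0$ on some ball, for all $v\in V_0$.

Take the constant field $X=Wv$. The distribution $\nabla e\cdot WX$ has zero gradient and is therefore constant. So (8) vanishes for this field. The last paragraph of the proof of Lemma IV.4 gives $(I-W)W^2v=0$. Since $I-W$ is invertible on $V_0$, we get $W^2v=0$.

*The equivalence.* Theorem II.1 gives 2 ⇔ 3, and 2 ⇒ 1 is immediate. For 1 ⇒ 3, by the first statement and symmetry, it suffices to show that a lower bound on $c$ excludes both negative eigenvalues and a nontrivial Jordan block at $0$.

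Suppose first that $Wv=\lambda v$ with $v\ne0$ and $\lambda<0$. The function $k(t)=c(tv)$ is lower semicontinuous. It is finite because $v\in\operatorname{range}(I-W)$. For $m\in\mathbb R$ and $s\neq0$, set $y_\pm=(m\pm s)v/(1-\lambda)$. Test the problem at each of $y_\pm$ with the minimizer for the other, and add the two strict inequalities. The values of $\Phi$ cancel, leaving

$$k(m+s)+k(m-s)<k(m+\omega s)+k(m-\omega s),\qquad \omega=\frac{1+\lambda}{1-\lambda}\in(-1,1).$$

Iterating from $s=1$ gives $k(m+1)+k(m-1)<2k(m)$ at every continuity point $m$ of $k$. By (P1) and Baire's theorem, some set $m+\mathbb Z$ consists of continuity points. Then $(k(m+j))_{j\in\mathbb Z}$ is a strictly concave two-sided sequence. Such a sequence is unbounded below, a contradiction.

Suppose next that $Wv_2=v_1\ne0$ and $Wv_1=0$. For $y=(u+s)v_1+sv_2$, we have $Wy=sv_1$ and $y-Wy=uv_1+sv_2$. Hence $k(u,s)=c(uv_1+sv_2)$ and $\psi(s)=\Phi(sv_1)$ are finite. Testing with $x=(s-t)v_1$ gives

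$$k(u+t,s)-k(u,s)>\psi(s)-\psi(s-t)\qquad(t\ne0).$$

If the right side is positive for some $s,t$, then $k(-jt,s)\to-\infty$ as $j\to\infty$, which is impossible. Otherwise $\psi$ is constant. The choices $(u,t)=(0,1)$ and $(1,-1)$ then contradict each other. ∎

Thus, among noise and prior energies that are closed and bounded below, the quadratic ones of [1] already produce every linear MAP denoiser.

### E. Nonlinear Denoisers as Generalized Proximal Maps

For nonlinear denoisers, general costs do produce new maps (Example VI.1). The next theorem identifies them under a spectral hypothesis. The hypothesis holds, for instance, if $\|2J(y)-I\|_2<1$ for every $y$.

**Theorem IV.7.** *Let $D:\mathbb R^n\to\mathbb R^n$ be smooth, and suppose that every real eigenvalue of every $J(y)$ lies in $(0,1)$. The following are equivalent.*

1. *$D$ is a generalized proximal map.*
2. *$D$ is the $c$-proximal map of $\Phi$ for some closed proper convex $c,\Phi$.*
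3. *There is a strictly convex $e:\mathbb R^n\to\mathbb R$ such that $(\nabla^2e)J$ is symmetric in the sense of distributions.*

*Proof.* See Appendix A. ∎

NLM already fails the first necessary condition of Theorem IV.5.

**Corollary IV.8.** *Let $r\ge1$ and $h>0$, and suppose the image has at least $5r+3$ columns and $4r+2$ rows. Then the Jacobian of the NLM denoiser (3) has a nonreal eigenvalue at some image. Consequently, NLM is not the $c$-proximal map of $\Phi$ for any closed proper $c,\Phi$.*

*Proof.* Appendix C constructs the image. Apply Theorem IV.5(1). ∎

**Remark IV.9.** The obstruction persists for the relaxations $y\mapsto(1-\alpha)y+\alpha D(y)$ with $\alpha\ne0$. It also persists for smooth maps sufficiently close to NLM in $C^1$ near that image. The image has high contrast relative to $h$, and it lies in $(0,1)^n$ when $h$ is small enough.

## V. A PnP Algorithm with Variable Scaling

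The algorithms of [1] use $H^{-1}$ to compensate for the geometry of the denoiser. For the denoisers of Theorem IV.7, the map $\nabla e^*$ plays this role. Starting from any $p_0$, consider

$$x_k=D\big(\nabla e^*(p_k)\big),\qquad p_{k+1}=\frac{\kappa p_k-\nabla f(x_k)}{1+\kappa}.\tag{10}$$

Neither $c$ nor $\Phi$ has to be evaluated.

**Theorem V.1.** *Let $D$ satisfy the hypotheses and condition 3 of Theorem IV.7, with $e$ being $\mu$-strongly convex, $\mu>0$. Let $\Phi$ be the regularizer constructed in Appendix A. Let $f$ be convex with $\rho$-Lipschitz gradient, $\rho>0$, and put $\kappa=\rho/\mu$. Then $f+\Phi$ has a unique minimizer $x^\star$, and the iterates (10) satisfy*

$$\|x_k-x^\star\|^2+(f+\Phi)(x_k)-(f+\Phi)(x^\star)=O\Big(\Big(\frac{\rho}{\rho+\mu}\Big)^k\Big).$$

*Proof.* See Appendix B. ∎

Once $\Phi$ is identified, (10) is a Bregman gradient method, and its analysis follows [20], [21].

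## VI. Examples

**Example VI.1 (beyond scaled proximal maps).** This example is modeled on the $p$-system of gas dynamics. Let $\sigma(t)=2t+\sin t$, and define on $\mathbb R^2$

$$D(y)=\tfrac12y+\tfrac14\big(y_2,\sigma(y_1)\big),\qquad e(y)=y_1^2-\cos y_1+\tfrac12y_2^2.$$

The eigenvalues of $J$ are $\frac12\pm\frac14\sqrt{\sigma'(y_1)}\in(0,1)$. Also $\nabla^2e=\operatorname{diag}(\sigma'(y_1),1)\succeq I$, and $(\nabla^2e)J$ is symmetric. So Theorems IV.7 and V.1 apply.

If $D$ were an $H$-scaled proximal map of any regularizer, $HJ$ would be symmetric by [9, Cor. 2]. This would force $H_{11}=H_{22}\sigma'(y_1)$ for all $y_1$, which is impossible.

**Example VI.2 (Jordan blocks with convex functions).** Let $\gamma(s)=(s,s^2,s^3)$ and $p(t)=(4t^3,-6t^2,4t)$. Then

$$s^4-p(t)\cdot\gamma(s)+t^4=(s-t)^4,\qquad p'(t)\cdot\gamma'(t)=0.$$

Define closed proper convex functions on $\mathbb R^3$ by

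$$c(u)=\max_{|t|\le1}\big(p(t)\cdot u-t^2\big),\qquad \Phi(x)=\min\Big\{\int s^4\,d\nu:\int\gamma\,d\nu=x\Big\}.$$

Here $\nu$ ranges over probability measures on $[-1,1]$, and $\min\emptyset=\infty$.

For $u$ near $0$, the maximizer $t(u)$ is unique and smooth, and $\nabla t$ is a nonzero multiple of $p'(t)$. We have $p(t(u))\in\partial c(u)$. By the first identity, $\Phi(x)-p(t)\cdot x$ is minimized only at $x=\gamma(t)$. Hence the unique minimizer in (1) at $y=u+\gamma(t(u))$ is $\gamma(t(u))$.

The matrix $Q=\gamma'(t)\nabla t^\top$ is nonzero and satisfies $Q^2=0$. So $u\mapsto y$ is a local diffeomorphism, and $J=Q(I+Q)^{-1}=Q$. The eigenvalue $0$ therefore has index two on an open set. Exchanging $c$ and $\Phi$ gives the same behavior at $1$.

**Example VI.3 (closedness cannot simply be omitted).** Let $\lambda=-1-\sqrt2$ and $\lambda'=-1+\sqrt2$. Conjugating coordinates in a basis of $\mathbb R$ over $\mathbb Q(\sqrt2)$ gives an additive bijection $\sigma$ with $\sigma(\lambda x)=\lambda'\sigma(x)$. For the nonnegative functions $c(u)=\lambda'\sigma(u)^2$ and $\Phi(x)=(1-\lambda')\sigma(x)^2$, the unique minimizer in (1) is $\lambda y$, although $\lambda<0$.

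## VII. Conclusion

For linear denoisers, the spectral condition of [1] characterizes MAP estimation under all closed noise and prior energies that are bounded below. For nonlinear denoisers, a real Jacobian spectrum remains necessary, and NLM violates it. When the real eigenvalues lie in $(0,1)$, a representation exists exactly when the Hessian of a strictly convex function symmetrizes the Jacobian. For nonlinear denoisers outside this range, including those with eigenvalue $1$, we have proved only necessary conditions.

## Appendix

### A. Proof of Theorem IV.7

The matrices $J$ and $I-J$ are invertible, so $D$ and $R$ are local diffeomorphisms. The implication 2 ⇒ 1 is immediate.

**1 ⇒ 3.** We show that the envelope $e$ of any representation has the required properties.

*Local boundedness.* Fix $y$. Since $D$ is open, for every $v$ close to $y$ there is a $u$ with $D(u)=y-R(v)$. Choose such a $v$ inside a ball $B$ on which $b$ is bounded. Then $T(u,B)$ is a neighborhood of $y$, and (4) bounds $e$ above on it. Since $a$ and $b$ are locally bounded below, both are bounded near $y$. Lemma IV.2 therefore holds on $\mathbb R^n$. In particular, $EJ$ is symmetric.

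*Convexity.* Apply Lemma IV.3 to $G=EJ(I-J)$ and $q(t)=1/(t(1-t))$. This gives $E\succeq0$, so $e$ agrees almost everywhere with a convex function $\tilde e$. The gradients of $a$ and $b$ are then locally bounded. Thus $a,b$ agree almost everywhere with continuous functions $\tilde a,\tilde b$, whose sum is $\tilde e$.

Lower semicontinuity gives $a\le\tilde a$. For the reverse inequality, fix $u$. As $T(u,\cdot)$ is a local diffeomorphism, there are $v_k\to u$ with $b(v_k)=\tilde b(v_k)$ and $e(T(u,v_k))=\tilde e(T(u,v_k))$. Passing to the limit in (4) gives

$$a(u)\ge\tilde e(u)-\tilde b(u)=\tilde a(u).$$

So $a=\tilde a$, and by symmetry $b=\tilde b$. Hence $e$ is convex.

*Strict convexity.* Suppose $e$ is affine on a segment with midpoint $y$ and direction $w\ne0$. Any $p\in\partial e(y)$ is then a subgradient along the whole segment. For $u,v$ on the segment, with $T=T(u,v)$,

$$a(u)-a(v)-p\cdot\big(D(u)-D(v)\big)=F(u,v)+\big[e(T)-e(v)-p\cdot(T-v)\big].$$

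Both terms on the right are nonnegative, while the left side is antisymmetric in $u,v$. Thus $F(u,v)=0$. Differentiating the conclusion of (5) with $u=y+tw$ and $v=y$ gives $J^2w=Jw$. This contradicts the invertibility of $J(I-J)$.

**3 ⇒ 2.** Write $E=\nabla^2e$. The field $J^\top\nabla e$ is locally bounded. Its derivative is the right side of (6), which is symmetric. By the Poincaré lemma, it is the gradient of a locally Lipschitz function $a$. Set $b=e-a$, so that $\nabla b=(I-J)^\top\nabla e$.

*Local construction.* Let $D$ map an open set $U$ diffeomorphically onto a ball, and put $\Phi_U=a\circ D^{-1}$ on that ball. Then

$$\nabla\Phi_U=\nabla e\circ D^{-1},\qquad \nabla^2\Phi_U=(EJ^{-1})\circ D^{-1}\succeq0,$$

where the inequality is Lemma IV.3 with $G=E$ and $q(t)=1/t$. So $\Phi_U$ is convex, and (P4) gives

$$\partial\Phi_U(D(y))=\partial e(y)\qquad(y\in U).\tag{11}$$

*Global construction.* Let $P$ be as in (P5), and let $Y=\nabla e^*$. For $p\in P$, define

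$$\varphi(p)=p\cdot D(Y(p))-a(Y(p)),\qquad \chi(p)=p\cdot R(Y(p))-b(Y(p)).$$

Then $\varphi+\chi=e^*$. For $p,p'$ near any given point of $P$, the points $Y(p)$ and $Y(p')$ lie in a common set $U$ as above. The subgradient inequality from (11) at $Y(p')$ gives

$$\varphi(p')\ge\varphi(p)+(p'-p)\cdot D(Y(p)).$$

Thus $\varphi$ is locally convex, with the continuous subgradient selection $D\circ Y$. Since $P$ is convex, $\varphi$ is convex and $C^1$ on $P$, with $\nabla\varphi=D\circ Y$. In the same way, $\chi$ is convex with $\nabla\chi=R\circ Y$.

Define the closed proper convex functions

$$\Phi(x)=\sup_{p\in P}\big(p\cdot x-\varphi(p)\big),\qquad c(u)=\sup_{p\in P}\big(p\cdot u-\chi(p)\big).$$

Given $y$, take $p\in\partial e(y)$. For every $x$,

$$c(y-x)+\Phi(x)\ge p\cdot y-e^*(p)=e(y).$$

Equality holds exactly when $p$ attains both suprema. As $P$ is open, this means $x=\nabla\varphi(p)=D(y)$ and $y-x=\nabla\chi(p)=R(y)$. Hence $D(y)$ is the unique minimizer. ∎

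### B. Proof of Theorem V.1

Strong convexity of $e$ implies that $P=\mathbb R^n$ and that $\|p\|^2/(2\mu)-e^*(p)$ is convex. Adding $\chi$ shows that $\|p\|^2/(2\mu)-\varphi(p)$ is convex. So $\Phi=\varphi^*$ is $\mu$-strongly convex, and $x^\star$ exists and is unique.

Since $x_k=\nabla\varphi(p_k)$, we have $p_k\in\partial\Phi(x_k)$. Therefore

$$\Delta_k(x):=\Phi(x)-\Phi(x_k)-p_k\cdot(x-x_k)\ge\tfrac\mu2\|x-x_k\|^2.$$

Convexity of $f$ and the descent inequality give

$$f(x_{k+1})\le f(x^\star)+\nabla f(x_k)\cdot(x_{k+1}-x^\star)+\kappa\Delta_k(x_{k+1}).$$

Substitute $\nabla f(x_k)=\kappa p_k-(1+\kappa)p_{k+1}$ and rearrange to obtain

$$0\le(f+\Phi)(x_{k+1})-(f+\Phi)(x^\star)\le\kappa\Delta_k(x^\star)-(1+\kappa)\Delta_{k+1}(x^\star).$$

Thus $\Delta_k(x^\star)\le\big(\kappa/(1+\kappa)\big)^k\Delta_0(x^\star)$, and both estimates follow. ∎

### C. Nonreal Eigenvalues of NLM

We construct an image at which only two pairs of pixels interact. By rescaling intensities, assume $h=1$. Write pixels as (column, row), and choose the origin so that the image contains $[-2r,3r+2]\times[-2r,2r+1]$. Set

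$$A=(0,0),\qquad B=(r+1,1),\qquad Z=(A+\mathcal S)\cup(B+\mathcal S).$$

*The background.* Join $i$ to $i+\delta$ whenever $i\in Z$. This divides the pixels into horizontal runs, some of them singletons. Let $y^0$ be constant on each run, with distinct positive values on distinct runs. We claim that the only pairs of distinct pixels with equal patches in $y^0$ are $\{A,A+\delta\}$ and $\{B,B+\delta\}$.

These two pairs have equal patches by construction. Conversely, suppose $P_iy^0=P_jy^0$ with $i\ne j$. The central values agree, so $i$ and $j$ lie in one run, and their patches involve no padding. We may write $j=i+\ell\delta$ with $\ell\ge1$. Equality of the patches forces $i+k\delta+\mathcal S\subseteq Z$ for $0\le k<\ell$.

A translate of $\mathcal S$ inside $Z$ must meet row $-r$ or row $r+1$. It must therefore be $A+\mathcal S$ or $B+\mathcal S$. Since $A$ and $B$ lie in different rows, $\ell=1$ and $i\in\{A,B\}$, proving the claim.

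*The perturbation.* Write $t_i=y_{i+\delta}-y_i$. By summing along rows, choose $y^1$ whose only nonzero differences are

$$t_A=t_{A+\delta}=t_{B-\delta}=1,\qquad t_B=t_{B+\delta}=t_{A-\delta}=-1.$$

Consider $y=\tau y^0+y^1$ as $\tau\to\infty$. Apart from the self-weights and the two pairs above, all weights and their gradients are $O(\exp(-\varepsilon\tau^2))$ for some $\varepsilon>0$. The denominators in (3) are at least $1$, and $\|y\|=O(\tau)$. Hence $J(y)-\tilde J(y)\to0$, where $\tilde J$ is the Jacobian of the filter that retains only those weights:

$$\tilde D(y)=y+\phi_A(y)\,v_A+\phi_B(y)\,v_B.$$

Here $v_i$ equals $1$ at $i$, equals $-1$ at $i+\delta$, and vanishes elsewhere, while

$$\phi_i=\frac{t_ik_i}{1+k_i},\qquad k_i=\eta(\delta)\exp\Big(-\frac12\sum_{j\in i+\mathcal S}t_j^2\Big).$$

The differences $t_j$ with $j\in Z$ do not depend on $\tau$, so neither does $\tilde J(y)$.

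*The eigenvalues.* Of the six sites listed above, $A+\mathcal S$ contains exactly $A$, $A\pm\delta$ and $B-\delta$. Likewise, $B+\mathcal S$ contains exactly $B$, $B\pm\delta$ and $A+\delta$. Thus $k_A=k_B=k:=\eta(\delta)\exp(-2)$. With $m=k/(1+k)^2>0$,

$$d\phi_i=\frac k{1+k}\,dt_i-m\,t_i\sum_{j\in i+\mathcal S}t_j\,dt_j\qquad(i=A,B).$$

In the direction $v_i$, we have $dt_i=-2$ and $dt_{i\pm\delta}=1$, and all other differences are unchanged. It follows that

$$\partial_{v_A}\phi_A=\partial_{v_B}\phi_B=-\frac{2k}{1+k}+2m=:\alpha,$$

$$\partial_{v_B}\phi_A=-m\,t_At_{B-\delta}=-m,\qquad \partial_{v_A}\phi_B=-m\,t_Bt_{A+\delta}=m.$$

So $\tilde J$ preserves the span of $v_A,v_B$, and acts on it by

$$\begin{pmatrix}1+\alpha&-m\\ m&1+\alpha\end{pmatrix}.$$

The eigenvalues of this matrix are $1+\alpha\pm m\sqrt{-1}$. By continuity of the spectrum, $J(\tau y^0+y^1)$ has nonreal eigenvalues for all large $\tau$. ∎
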